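# How Far Can Clustered Standard Errors Be Reduced?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster standard errors can greatly overstate design-based uncertainty about an average treatment effect. Abadie, Athey, Imbens and Wooldridge propose corrections for clusters that contain many treated and many control units. We determine how much of the overstatement can be removed when treatment is almost constant within clusters. We use their framework with bounded outcomes and $m$ clusters of equal size, all of them sampled. Let $B$ bound the expected within-cluster variation in treatment. Suppose that $B$ is large but at most $m$, and that $B/(\log B)^2$ is small relative to the sample size per cluster. On populations where the true variance has the unclustered order, no uniformly valid confidence interval can guarantee to shorten the cluster interval by a factor of larger order than $\sqrt B/\log B$. A multilevel variance estimator attains this factor when assignment probabilities follow a power law. With a single level of partial treatment the factor is at most of order $B^{1/3}$, provided $B^{2/3}$ is small relative to the cluster size. We also give bounds for individual assignment distributions, and an example in which the causal cluster variance estimator has coverage arbitrarily close to zero.

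## 1. Introduction

Suppose that a program is assigned by village, except that in a few villages a few households are randomly given the other arm. The data cover every village of interest. Standard practice is to cluster the standard errors by village. Abadie, Athey, Imbens and Wooldridge (2023), henceforth AAIW, show that the result can be far too large, because it counts differences between village-level treatment effects as noise. Their two corrections, the causal cluster variance (CCV) and the two-stage cluster bootstrap, are designed for villages with many households in each arm, and they leave the formal properties of both open. Can a few exceptional households be used to shorten the confidence interval? By how much? And if the researcher can place them, where should they go?

We answer these questions for bounded outcomes and $m$ clusters of equal size, with an average of $\nu$ units sampled from each. When average effects vary across clusters, the cluster interval has length of order $m^{-1/2}$. The variance formula of AAIW may nevertheless be of order $1/(m\nu)$, as it would be without clustering. We say that a design permits a *reduction factor* $\Lambda$ if some interval that is valid for all populations has length $O_p(m^{-1/2}/\Lambda)$ uniformly over populations of this kind.

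The article makes three contributions. The first is a lower bound that applies to every valid interval, whatever estimator it is centered on, even if the assignment distribution is known.

The second is a variance estimator that does not use the assignment distribution and matches the lower bound up to a logarithmic factor. Under the nondegeneracy conditions of AAIW, and with growing population clusters, it is ratio consistent whenever the expected number $\kappa$ of clusters with both arms in the sample diverges, however slowly.

The third is the optimal use of a given amount $B$ of within-cluster variation in treatment. Up to a factor of two, $B$ is the expected number of sampled units that receive their cluster's less likely arm. Table 1 summarizes the results.

**Table 1. Order of the largest reduction factor**

| Design | Reduction factor |
|---|---|
| $\kappa$ mixed clusters, each with $O(1)$ units in its smaller arm | $\kappa^{1/4}$ |
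| Best design with one level of partial treatment | $B^{1/3}$, within a factor $\sqrt{\log B}$ |
| Best design with $J$ levels, $J$ fixed | $B^{(J+1)/(2J+4)}$, within a factor $\sqrt{\log B}$ |
| Best design | $\sqrt B/\log B$ |
| Any given design, with the index $G$ of (4) | $\sqrt G$, within a factor $\sqrt{\log G}$ |

*Notes:* Each entry applies when it is large and its square is at most a small constant times $\min(m,\nu)$. Entries involving $B$ also require $B\le m$.

The closest earlier work concerns estimable upper bounds on design variances. For fully clustered assignment, Fang and Ridder (2025) extend the sharp bounds of Aronow, Green and Lee (2014). Xu and Yap (2024) reduce cluster variances by using covariates. For known general designs, Aronow and Samii (2017), Mukerjee, Dasgupta and Rubin (2018), Harshaw, Middleton and Sävje (2026), and Klosin and Roth (2026) construct quadratic estimators that are unbiased for a variance bound. It follows from this literature that the cluster-level bias can be removed *in expectation* once two units of a cluster can receive different treatments. Comparisons of expectations, however, do not reflect how rarely such pairs are seen. We quantify that cost over all procedures.

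Several of our tools come from other areas. The exponent $1/4$ and the use of mixture priors are familiar from honest confidence sets and signal detection (Li, 1989; Baraud, 2002). The estimator combines thresholding of quadratic functionals (Collier, Comminges and Tsybakov, 2017) with the telescoping sums of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Spreading effort over geometric scales is Levin's work investment strategy (see Goldreich, 2014). Lee and Valiant (2021) find a logarithmic cost of nonadaptive sampling for mixtures of coins with a known gap, and one of our two logarithms has the same origin.

## 2. A Framework for Clustered Assignment

### 2.1. Population, Sampling and Assignment

There are $m$ clusters, indexed by $j$, with $n\ge2$ units each. The potential outcomes $y_{ji}(0),y_{ji}(1)\in[-1,1]$ are fixed. The average effect is $\tau_j$ in cluster $j$ and $\tau$ in the population.

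Each unit is sampled independently with probability $p$, with indicator $R_{ji}$, and $\nu=np\ge1$. Each cluster independently draws an assignment probability $A_j$ from a distribution $F$ on $[0,1]$ with mean $\mu\in[\mu_0,1-\mu_0]$ and variance $\sigma^2$. Here $\mu_0>0$ is fixed. Given $A_j$, the treatments $W_{ji}$ are independent Bernoulli($A_j$) variables, independent of sampling. For sampled units we observe the cluster, the treatment and the outcome $Y_{ji}=y_{ji}(W_{ji})$.

This is the AAIW model with equal cluster sizes and cluster sampling probability $q=1$. For $q<1$, their formulas show that the cluster variance is at most $1/(1-q)$ times the true variance. Reductions by an order of magnitude are therefore at issue only when $q$ is near one.

A *design* is a quadruple $(m,n,p,F)$. Fix $\alpha\in(0,1/2)$. An interval is *honest* for a design if it covers $\tau$ with probability at least $1-\alpha$ for every population. Positive constants $c,C$ depend only on $\mu_0$ and $\alpha$ unless stated otherwise, and may change between appearances. All $O_p$ bounds hold along every sequence of designs and populations with $m\to\infty$, so they are uniform.

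### 2.2. The Least Squares Estimator and its Variance

Let $\hat\tau$ be the difference in sample means, and let $u_{ji}(w)$ be $y_{ji}(w)$ minus its population mean $\bar y(w)$. Define

$$x_{ji}(1)=\frac{u_{ji}(1)}{\mu},\qquad x_{ji}(0)=\frac{u_{ji}(0)}{1-\mu},\qquad x_{ji}=x_{ji}(1)+x_{ji}(0),$$

$$h_j=\frac1n\sum_i x_{ji},\qquad H=\frac1m\sum_jh_j^2,\qquad \gamma_j=\frac{1}{n(n-1)}\sum_{i\ne i'}x_{ji}x_{ji'},\qquad\Gamma=\frac1m\sum_j\gamma_j .$$

Let $s_\tau^2$ be the population variance of the unit-level effects, and let $v^{\rm robust}$ be the population mean of $u_{ji}(1)^2/\mu+u_{ji}(0)^2/(1-\mu)$. In this notation, the AAIW formulas for the variance of $\sqrt{m\nu}(\hat\tau-\tau)$ and for the limit of the cluster variance estimator are

$$v=v^{\rm robust}-ps_\tau^2+p(n-1)\sigma^2\Gamma,\tag{1}$$

$$v^{\rm cluster}=v+\frac{\nu}{m}\sum_j(\tau_j-\tau)^2.\tag{2}$$

The appendix shows that

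$$\sigma^2\nu H\le v\le C+\sigma^2\nu H.\tag{3}$$

Thus $v$ is bounded when $H$ is of order $1/\nu$, even if $v^{\rm cluster}$ is of order $\nu$. Our estimator targets $v^*=v+ps_\tau^2$, which exceeds $v$ only by the bounded Neyman term.

### 2.3. Measures of Within-Cluster Variation

Let $N_{j,1}$ and $N_{j,0}$ be the numbers of sampled treated and control units in cluster $j$, and let $K_j=\min(N_{j,1},N_{j,0})$. The cluster is *mixed* if $K_j\ge1$. The $K_j$ are independent copies of a variable $K$. Put

$$M(t)=m\Pr(K\ge t),\qquad S(t)=mE[K^2 1\{K<t\}],\qquad\kappa=M(1).$$

Call the numbers $1,2,4,\dots$ *dyadic*. The index that governs a given design is

$$G=\min_{t\text{ dyadic}}\big\{t+S(t)^{1/2}+tM(t)\big\}.\tag{4}$$

Taking $t=1$ gives $G\le1+\kappa$. Since $S(t)+M(t)\ge\kappa$, we also have $G\ge\sqrt\kappa$.

The total within-cluster variation in treatment is

$$B_F=E\sum_{j,i}R_{ji}(W_{ji}-A_j)^2=m\nu\{\mu(1-\mu)-\sigma^2\}.$$

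It satisfies $mE[K]\le m\nu E[\min(A_j,1-A_j)]\le2B_F$. We say that $F$ has *$J$ levels* if $\min(A_j,1-A_j)$ takes at most $J$ positive values.

## 3. A Lower Bound for All Confidence Intervals

**Theorem 1.** *There are constants $c,C$ with the following property. Fix a design and a number $B\ge\max(3,B_F)$. Let $\rho$ be any one of*

*(a) $1/G$;*

*(b) $(\log B)^2/B$;*

*(c) $B^{-(J+1)/(J+2)}$, if $F$ has $J\ge1$ levels.*

*Suppose that $\rho\min(m,n)\ge C$. Then for every honest interval there is a population with $v\le C$ and $v^{\rm cluster}\ge c\nu$ at which*

$$\Pr\big(\text{length}\ge c\sqrt{\rho/m}\big)\ge\tfrac12-\alpha .$$

The interval may be randomized and may depend on $F$ and the $A_j$. The theorem also covers intervals that are uniformly valid only asymptotically, because they are eventually honest for a slightly larger $\alpha$.

The proof compares two kinds of populations. In the first, $H$ is negligible. In the second, a fraction $f$ of the clusters have $h_j^2$ of order $1/t$, so that $H$ is of order $f/t$. The distribution of cluster means in each arm is the same in both, so only mixed clusters can tell them apart. An interval that cannot rule out the second kind must allow for an error of order $\sqrt{H/m}$.

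Part (b) has the following intuition. When $f$ is small, recognizing one discrepant cluster takes about $t\log(1/f)$ units from its smaller arm, and about $1/f$ clusters must be examined. The cost is about $\log(1/f)/H$ units for each $t$. The design must pay this cost separately at about $\log(1/H)$ dyadic scales.

## 4. A Multilevel Variance Estimator

### 4.1. Construction

The estimator uses $m,n,p,\mu_0$ and the outcome bound. It does not use $F$.

**Centering.** For $\beta=(\beta_1,\beta_0,\beta_*)\in\mathcal B=[-1,1]^2\times[\mu_0,1-\mu_0]$, put

$$x^\beta_{ji}(1)=\frac{y_{ji}(1)-\beta_1}{\beta_*},\qquad x^\beta_{ji}(0)=\frac{y_{ji}(0)-\beta_0}{1-\beta_*}.$$

The true value is $\beta^0=(\bar y(1),\bar y(0),\mu)$. Fix a maximal $m^{-1/2}$-separated subset of $\mathcal B$, called the grid. Let $\hat\beta$ be the grid point nearest to the vector formed by the treated mean, the control mean and the treated share in the sample. This rounding is Le Cam's discretization device.

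**Depth.** Let $\hat M(t)=\#\{j:K_j\ge t\}$. For dyadic $T$ with $\hat M(T)\ge1$, define

$$r_T=\min_{t\le T\text{ dyadic}}t\hat M(t),\qquad L_T=\log(2+T+r_T),\qquad \hat\rho(T)=\frac{L_T}{r_T}+\frac1{T\hat M(T)^{1/2}}.$$

Choose the smallest $T$ that minimizes $\hat\rho(T)$, and write $r,L,\hat\rho$ for the resulting values. If no $T$ has $\hat\rho(T)<1$, set $\hat\rho=1$ and $\hat\Gamma=0$ and skip the next step.

**Estimation of $\Gamma$.** Order the sampled units in each arm of each cluster at random. Let $X_{jl}(w)$ be the value of $x^{\hat\beta}(w)$ for the $l$th unit in arm $w$. If $T=1$, put

$$\hat\Gamma=\operatorname{avg}X_{j1}(1)X_{j2}(1)+\operatorname{avg}X_{j1}(0)X_{j2}(0)+2\operatorname{avg}X_{j1}(1)X_{j1}(0).$$

Each average runs over the clusters in which its entries exist, and empty averages are zero.

If $T\ge2$, let $D_{jl}=X_{jl}(1)+X_{jl}(0)$, and let $\bar D_{jt}$ be the mean of $D_{j1},\dots,D_{jt}$. With $b=8/\mu_0^2$, put $Z_{j,1/2}=0$ and

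$$Z_{jt}=\Big(\bar D_{jt}^2-\frac{4bL}t\Big)_+\quad(1\le t<T),\qquad Z_{jT}=\frac1{T(T-1)}\sum_{l\ne l'\le T}D_{jl}D_{jl'} .$$

Then define

$$\hat\Gamma=\sum_{t\le T\text{ dyadic}}\frac1{\hat M(t)}\sum_{j:K_j\ge t}(Z_{jt}-Z_{j,t/2}).\tag{5}$$

Clusters with few units in their smaller arm measure the contribution of large values of $h_j$. Clusters with more units supply successive corrections. For fixed $\beta$ the expectation telescopes, so the thresholds create no bias.

**The variance.** Let $\hat V^{\rm robust}$ be the usual heteroskedasticity-robust estimator of $v^{\rm robust}$, and put

$$\hat\sigma^2=\frac{\sum_j\sum_{i\ne i'}R_{ji}R_{ji'}(W_{ji}-\hat\beta_*)(W_{ji'}-\hat\beta_*)}{mn(n-1)p^2},\qquad \hat V=\hat V^{\rm robust}+p(n-1)\hat\sigma^2\hat\Gamma .$$

If an entire arm of the sample is empty, define the estimators arbitrarily. This event has vanishing probability.

### 4.2. Large Sample Properties

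Write $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 2.** *(a) We have*

$$\hat\rho=O_p\Big(\frac{\log(1+G)}G\Big),\qquad \hat V-v^*=O_p\big(\sqrt{v\nu\hat\rho}+\nu\hat\rho\big).$$

*(b) For every $z>z_\alpha$ there are $\omega$ and $m_0$, depending only on $(z,\alpha,\mu_0)$, such that*

$$\hat\tau\pm z\sqrt{\frac{\hat V_++\omega\nu\hat\rho}{m\nu}}$$

*is honest for every design with $m\ge m_0$. Its length is $O_p\big(\sqrt{(1+v)/(m\nu)}+\sqrt{\hat\rho/m}\big)$.*

The theorem requires no overlap within clusters and no lower bound on $v$ or $\sigma^2$. Two special cases help to interpret it.

First, suppose that $\kappa\ge1$ and that $E[K^2\mid K\ge1]$ is bounded. Taking $t$ of order $\sqrt\kappa$ in (4) shows that $G$ is of order $\sqrt\kappa$. Also $\hat\rho\le\min\{1,\hat\rho(1)\}=O_p(\kappa^{-1/2})$. Theorems 1(a) and 2 then match without a logarithm, which gives the first row of Table 1.

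Second, consider the case that AAIW treat for clustered assignment with $q=1$, in which $\sigma^2$ and $H$ are bounded away from zero.

**Corollary.** *Suppose that $\sigma^2H$ is bounded away from zero, $n\to\infty$ and $\kappa\to\infty$. Then $\hat V/v\to_p1$, and the coverage of $\hat\tau\pm z_\alpha\sqrt{\hat V_+/(m\nu)}$ tends to $1-\alpha$.*

For example, $\kappa=\log m$ is enough, and the sample size per cluster may stay bounded.

### 4.3. Comparison with the Causal Cluster Variance

AAIW recommend CCV when clusters have many units in both arms, and describe the risk in other cases as conservativeness. The error can also go the other way, in a design with pure control clusters and half-treated clusters.

**Proposition.** *Fix $\pi_1\in(0,1)$. Let $A_j=1/2$ with probability $\pi_1$ and $A_j=0$ otherwise. Let $y_{ji}(0)=0$ and $y_{ji}(1)=(-1)^j$, with $m$ even. As $m,\nu\to\infty$, we have $\hat V^{\rm CCV}/v\to_p1-\pi_1$, and the coverage of the CCV interval tends to $2\Phi(z_\alpha\sqrt{1-\pi_1})-1$.*

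A nominal 95 percent interval has limiting coverage 0.83 at $\pi_1=1/2$, and the limit tends to zero as $\pi_1\to1$. The AAIW bootstrap is undefined in this design. The Corollary applies, so $\hat V$ gives exact limiting coverage.

## 5. The Choice of Assignment Distribution

**Theorem 3.** *Fix $m,n,p$, a mean $\mu\in[\mu_0,1-\mu_0]$, and $B$ with $3\le B\le m$.*

*(a) If $B/(\log B)^2\le\nu/16$, there is an $F$ with mean $\mu$, $B_F\le B$ and $G\ge cB/\log B$.*

*(b) If $J\ge1$ and $B^{J/(J+2)}\le\nu/16$, there is an $F$ with mean $\mu$, $J$ levels, $B_F\le B$ and $G\ge(c/J)B^{(J+1)/(J+2)}$.*

The design in (a) has about $B/(t\log B)$ clusters with about $t$ units in their smaller arm, for each dyadic $t$ up to $B/(\log B)^2$. It adds about $(\log B)^2$ clusters at the largest scale. By Theorem 2, it gives $\hat\rho=O_p((\log B)^2/B)$.

Suppose that $C\le B\le m$ and $B/(\log B)^2\le\nu/C$ for a large enough $C$. Then Theorem 1(b) also applies. Over all designs with $B_F\le B$ and all honest intervals, the shortest length that can be guaranteed on populations with bounded $v$ therefore has the exact order

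$$\frac{\log B}{\sqrt{Bm}} .$$

This design also shows that the logarithm in the bound on the length in Theorem 2 cannot be removed in general. Theorems 1(c), 2 and 3(b) give the remaining rows of Table 1 that involve $B$.

## 6. Implications for Practice

Consider first a fully clustered experiment with large clusters. Theorem 1 shows that, without further information, only a constant-factor improvement on the cluster interval can be guaranteed. The same is true if a bounded number of clusters are mixed, however evenly they are split.

Next, suppose that the researcher can randomize the treatment of a few individuals. By (1), this changes $v$ by only $O(B_F/m)$ relative to the fully clustered design with the same $\mu$. Yet under the conditions of the Corollary it makes $v$ consistently estimable. This relies on the absence of spillovers, which the AAIW model assumes.

Finally, the placement of these individuals matters. If every partially treated cluster has the same expected share in its minority arm, the reduction factor is at most of order $B^{1/3}$ in the range of Table 1. Many slightly mixed clusters, together with progressively fewer heavily mixed ones, achieve $\sqrt B/\log B$.

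## 7. Conclusion

For bounded outcomes and equal clusters that are all sampled, we have determined how far within-cluster variation in treatment allows cluster standard errors to be reduced. In the ranges stated in Table 1, the order is exact for the best design with a given amount of variation, and is within the square root of a logarithm for each individual design.

The results concern rates. We have not optimized the thresholds, computed the constant $\omega$, or studied finite-sample performance by simulation. Upper bounds for unequal cluster sizes, and the exact logarithmic factor for each design, remain open.

## References

Abadie, A., S. Athey, G. W. Imbens and J. M. Wooldridge (2023). When should you adjust standard errors for clustering? *Quarterly Journal of Economics* 138, 1–35. arXiv:1710.02926.

Aronow, P. M., D. P. Green and D. K. K. Lee (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42, 850–871.

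Aronow, P. M. and C. Samii (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics* 11, 1912–1947.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Collier, O., L. Comminges and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45, 923–958.

Fang, Y. and G. Ridder (2025). The exact variance of the average treatment effect estimator in cluster randomized controlled trials. arXiv:2511.05801.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56, 607–617.

Goldreich, O. (2014). On multiple input problems in property testing. *APPROX/RANDOM*.

Harshaw, C., J. A. Middleton and F. Sävje (2026). Optimized variance estimation under interference and complex experimental designs.

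Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22, 558–566.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Klosin, S. and J. Roth (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

Lee, J. C. H. and P. Valiant (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics* 17, 1001–1008.

Mukerjee, R., T. Dasgupta and D. B. Rubin (2018). Using standard tools from finite population sampling to improve causal inference for complex experiments. *Journal of the American Statistical Association* 113, 868–881.

Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 1026–1043.

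Xu, R. and L. Yap (2024). Clustering with potential multidimensionality: inference and practice. arXiv:2411.13372.

# Appendix

## A.1. Preliminary Calculations

Let $\xi_j=\sum_iR_{ji}\{W_{ji}x_{ji}(1)-(1-W_{ji})x_{ji}(0)\}$. These variables are independent, and

$$E[\xi_j\mid A_j]=\nu\{(A_j-\mu)h_j+\tau_j-\tau\},\qquad\sum_jE[\xi_j]=0 .$$

AAIW define $v=(m\nu)^{-1}\sum_j\operatorname{var}(\xi_j)$, which expands to (1). Since $\operatorname{var}(\xi_j\mid A_j)\le C\nu$, the law of total variance gives (3).

The sample size in a cluster has second moment at most $2\nu^2$. Hence any sum over sampled units of a bounded function of $(j,i,W_{ji})$, divided by $m\nu$, has variance $O(1/m)$. Apply this to the counts, sums and sums of squares in each arm. We obtain

$$\hat\tau-\tau=\frac{\sum_j\xi_j}{m\nu}+O_p(m^{-1}),\qquad \hat V^{\rm robust}-v^{\rm robust}=O_p(m^{-1/2}),\qquad\hat\beta-\beta^0=O_p(m^{-1/2}).\tag{A.1}$$

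Given $A_j$, the variable $\xi_j-E[\xi_j\mid A_j]$ is a sum of independent, bounded, centered terms with total variance $s^2\le C\nu$. Its conditional fourth moment is at most $3s^4+Cs^2\le C\nu^2s^2$. Also $|E[\xi_j\mid A_j]-E[\xi_j]|\le C\nu$. Therefore $E(\xi_j-E\xi_j)^4\le C\nu^2\operatorname{var}(\xi_j)$, and the Lyapunov ratio is at most $C\nu/(mv)$. Together with (A.1), this gives

$$\sqrt{m\nu/v}\,(\hat\tau-\tau)\to_dN(0,1)\qquad\text{whenever }mv/\nu\to\infty.\tag{A.2}$$

## A.2. Proof of Theorem 1

Define $\Psi(\rho,t)=mE\min\{\rho^2K^2e^{K/t},\,\rho t\}$.

**Lemma A.1.** *Suppose that $\rho>0$ and $\rho t+\Psi(\rho,t)\le C_0$ for some $t\ge1$. Then the conclusion of Theorem 1 holds for $\rho$ whenever $\rho\min(m,n)\ge C$, with constants that also depend on $C_0$.*

*Proof.* Put $\delta=(1-2\alpha)/10$, $d=1/(8\sqrt t)$ and $f=\varepsilon\rho t$, where $\varepsilon\le1/C_0$ is chosen below.

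*Step 1: two priors.* Independently in each cluster, draw three independent variables:

- $\theta_j$, with density $\psi(\theta)=4\cos^2(2\pi\theta)$ on $[-1/4,1/4]$;
- a fair sign $s_j$;
- $\eta_j$, which is zero under $P_0$ and Bernoulli($f$) under $P_1$.

Set

$$a_j(1)=\theta_j+ds_j,\qquad a_j(0)=\theta_j+ds_j(1-2\eta_j).$$

Both lie in $[-3/8,3/8]$. The pair is exchangeable, and its marginals are the same under both priors. Given these values, draw independent signs $e_{ji}(w)$ with means $a_j(w)$. Set $y_{ji}(1)=\mu e_{ji}(1)$ and $y_{ji}(0)=-(1-\mu)e_{ji}(0)$. We use $P_0,P_1$ for the joint laws of the population and the data.

Let $I_j=1\{N_{j,1}\ge N_{j,0}\}$. Augment the data with all of $(A,R,W)$ and with $a_j^*=a_j(I_j)$, the parameter of the larger arm.

*Step 2: the augmented data have nearly the same law.* Squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over independent components. It is at most the $\chi^2$ divergence, at most twice the total variation distance, and at least the square of the total variation distance.

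Fix a cluster. The variables $(A,R,W)$, $a_j^*$ and the outcomes in the larger arm have the same joint law under both priors. Condition on them, with $a_j^*=a$ and $K_j=K$. Under $P_0$, the $K$ signs in the smaller arm are independent with mean $a$. Under $P_1$, with probability $f$ their common mean is instead $a-2ds$, where $s$ is a random sign with mean

$$w(a)=\frac{\psi(a-d)-\psi(a+d)}{\psi(a-d)+\psi(a+d)} .$$

By exchangeability, this description holds whichever arm is larger. Because $\sqrt\psi$ is Lipschitz on the real line with compact support,

$$E[w(a_j^*)^2]\le\int\big(\sqrt{\psi(a-d)}-\sqrt{\psi(a+d)}\big)^2da\le4d^2\int\big((\sqrt\psi)'\big)^2\le C/t .$$

For a single sign, the likelihood ratios of means $a'$ and $a''$ relative to $a$ have expected product $1+(a'-a)(a''-a)/(1-a^2)$. Let $\tilde s$ be an independent copy of $s$, and put $y=4d^2K/(1-a^2)\le K/t$. By the binomial theorem, the conditional $\chi^2$ divergence satisfies

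$$f^2\Big\{E\Big(1+\frac{4d^2s\tilde s}{1-a^2}\Big)^K-1\Big\}\le f^2\{y\,w(a)^2+y^2e^y\}.$$

Its average over $a$ is at most $Cf^2t^{-2}K^2e^{K/t}=C\varepsilon^2\rho^2K^2e^{K/t}$. The conditional total variation distance is at most $f=\varepsilon\rho t$.

For $\varepsilon\le1$, the squared Hellinger distance for all clusters together is thus at most $C\varepsilon\Psi(\rho,t)$. Fix $\varepsilon$ so small that the two laws of the augmented data are within $\delta$ in total variation.

*Step 3: the estimands are separated.* Let $\bar a=m^{-1}\sum_ja_j^*$, which is a function of the augmented data. Then

$$\tau-\bar a=\zeta+\frac1m\sum_j(\mu-I_j)\{a_j(1)-a_j(0)\},$$

where $\zeta=\tau-m^{-1}\sum_j\{\mu a_j(1)+(1-\mu)a_j(0)\}$ satisfies $E[\zeta^2]\le1/(mn)$.

The sum vanishes under $P_0$. Under $P_1$ its terms are independent, identically distributed, centered and bounded by $2d$. Their variance is at least $4\mu_0^2d^2f=\mu_0^2\varepsilon\rho/16$. Put $\ell=c_1\sqrt{\rho/m}$. By Chebyshev's inequality, the Berry–Esseen theorem and $f\ge\varepsilon\rho$,

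$$P_0(|\tau-\bar a|>\ell)\le\frac1{c_1^2\rho n},\qquad P_1(|\tau-\bar a|\le2\ell)\le\frac1{c_1^2\rho n}+\frac{Cc_1}{\sqrt\varepsilon}+\frac C{\sqrt{\varepsilon\rho m}} .$$

Choose $c_1$ small, and then require $\rho\min(m,n)$ to be large enough that both bounds are at most $\delta$.

*Step 4: the interval is long.* By honesty, the interval contains a point within $\ell$ of $\bar a$ with $P_0$-probability at least $1-\alpha-\delta$. It contains a point farther than $2\ell$ from $\bar a$ with $P_1$-probability at least $1-\alpha-\delta$. By Step 2, the latter event has $P_0$-probability at least $1-\alpha-2\delta$. Hence $P_0(\text{length}\ge\ell)\ge1-2\alpha-3\delta$.

Under $P_0$, the $h_j$ are the cluster means of $e_{ji}(1)-e_{ji}(0)$, centered at their overall mean. So $E[H]\le2/n$, and (3) gives $v\le C$ with probability at least $1-\delta$.

The $\tau_j$ are bounded, independent and identically distributed, with variance at least $\operatorname{var}(\theta_j)$. Since $\rho\le C_0$, the requirement on $\rho m$ makes $m$ large. By (2), $v^{\rm cluster}\ge c\nu$ with probability at least $1-\delta$.

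All three events hold with $P_0$-probability at least $1-2\alpha-5\delta=1/2-\alpha$. Averaging over the prior yields the required population. ∎

It remains to find a suitable $t$ in each case, with $C_0$ an absolute constant.

*Case (a).* Let $t$ attain the minimum in (4). Then $\rho t\le1$ and $\Psi\le e\rho^2S(t)+\rho tM(t)\le e+1$.

*Case (b).* Consider dyadic $t\le\sqrt B$. There are at least $(\log B)/2$ of them, and $\rho t\le(\log B)^2/\sqrt B$ is bounded. The contribution to $\Psi$ from $K\le t(\log B)/4$ is at most

$$\rho^2\,\frac{t\log B}4\,B^{1/4}\,mE[K]\le(\log B)^5B^{-1/4},$$

which is bounded. Summing a geometric series inside the expectation gives

$$\sum_t t\,m\Pr\Big(K>\frac{t\log B}4\Big)\le\frac{8mE[K]}{\log B}\le\frac{16B}{\log B}.$$

Some summand is therefore at most $32B/(\log B)^2$. For that $t$, the remaining contribution to $\Psi$ is at most $32$.

*Case (c).* Put $g=B^{1/(J+2)}$, so that $\rho=g/B$. Let $\lambda=\nu\min(A_j,1-A_j)$, so that $mE[\lambda]\le2B$. One of the $J+1$ intervals $(g^l,g^{l+1}]$, $0\le l\le J$, contains no value of $\lambda$. Let $t$ be its left endpoint. Then $\rho t\le1$ and $m\Pr(\lambda>t)\le2B/(gt)$.

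Given $A_j$, the variable $K$ is bounded by a binomial variable with mean $\lambda$. Also $K^2e^{K/t}\le2t^2(e^{2K/t}-1)$. For $\lambda\le t$, it follows that

$$E[K^2e^{K/t}\mid A_j]\le2t^2(e^{7\lambda/t}-1)\le Ct\lambda .$$

Thus $\Psi\le C\rho^2g^JB+2\rho B/g\le C$. ∎

## A.3. Proofs of Theorem 2 and the Corollary

We use two published facts.

- The mean of a simple random sample of size $t$, from numbers in an interval of length $\ell$, deviates from the population mean by more than $s$ with probability at most $2\exp(-2ts^2/\ell^2)$ (Hoeffding, 1963).
- For a uniform random permutation $\varpi$ of $\{1,\dots,m\}$, we have $\operatorname{var}\sum_ja(j,\varpi(j))\le(m-1)^{-1}\sum_{j,l}a(j,l)^2$ (Hoeffding, 1951).

The ordered samples can be generated as follows. Give the $n$ units of each cluster an independent uniform ordering, independent of the counts $(N_{j,1},N_{j,0})$. Take the first $N_{j,1}$ units as the treated sample. Take the last $N_{j,0}$ units, read backward, as the control sample. For fixed $\beta$, this defines $D_{jl}$ for all $l\le n/2$, independently of the counts.

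A superscript $\beta$ denotes a quantity computed from $x^\beta$. Let $\mathcal K$ be the unordered collection of the $K_j$. It determines $\hat M,T,r,L$ and $\hat\rho$.

**Lemma A.2.** *Fix $\beta\in\mathcal B$. When (5) is used,*

$$E[\hat\Gamma^\beta\mid\mathcal K]=\Gamma^\beta,\qquad\operatorname{var}(\hat\Gamma^\beta\mid\mathcal K)\le C(H^\beta\hat\rho+\hat\rho^2).$$

*Proof.* Condition on $\mathcal K$ and drop the superscript. All sums over $t$ are dyadic. Put $\Delta_{jt}=Z_{jt}-Z_{j,t/2}$.

Each cluster has $K_j\ge t$ with probability $\hat M(t)/m$, independently of its ordering. Each of the four products in $D_{jl}D_{jl'}$, $l\ne l'$, involves a uniformly random pair of distinct units. Hence $E[Z_{jT}]=\gamma_j$, and the mean of (5) telescopes to $\Gamma$.

*Moments within a cluster.* Drop the index $j$. Applying Hoeffding's inequality to each arm gives $\Pr(|\bar D_t-h|>s)\le4e^{-ts^2/b}$. Therefore $E(\bar D_t^2-h^2)^2\le C(h^2/t+1/t^2)$. For $t<T$, we have $|Z_t-h^2|\le|\bar D_t^2-h^2|+\min(h^2,4bL/t)$, so

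$$E(Z_t-h^2)^2\le C\{h^2/t+1/t^2+\min(h^4,L^2/t^2)\}.\tag{A.3}$$

If $h^2\le bL/t$, then $Z_t\le2\{(\bar D_t-h)^2-bL/t\}_+$. Integrating the tail bound gives

$$E[Z_t^2]\le Ce^{-L}/t^2.\tag{A.4}$$

If $h^2\le bL/t$, apply (A.4) to both $Z_t$ and $Z_{t/2}$. Otherwise $1/t^2\le h^2/t$, and we apply (A.3) to both. For $t=1$, use $Z_{1/2}=0$ and $h^4\le Ch^2$. In all cases,

$$tE[\Delta_t^2]\le C\{e^{-L}/t+h^2+\min(th^4,L^2/t)\},\qquad t<T.$$

There are at most $2L$ such values of $t$, and $\sum_t\min(th^4,L^2/t)\le4Lh^2$. Hence

$$\sum_{t<T}tE[\Delta_t^2]\le C(e^{-L}+Lh^2).\tag{A.5}$$

At the last level, $|Z_T-\bar D_T^2|\le C/T$. Using (A.3) at $T/2$ and $\min(h^4,L^2/T^2)\le Lh^2/T$, we get

$$E[\Delta_T^2]\le C(Lh^2/T+1/T^2).\tag{A.6}$$

*Combining clusters.* Write $\hat\Gamma=\sum_j\varphi_j$, where $\varphi_j=\sum_{t\le T}1\{K_j\ge t\}\Delta_{jt}/\hat M(t)$. Given $\mathcal K$, the vector $(K_1,\dots,K_m)$ is a uniform arrangement of its entries. Given the arrangement, the $\varphi_j$ are independent. The law of total variance and the permutation bound give

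$$\operatorname{var}(\hat\Gamma)\le\Big(1+\frac m{m-1}\Big)\sum_jE[\varphi_j^2]\le3\sum_jE[\varphi_j^2].$$

Separating the last level from the others,

$$mE[\varphi_j^2]\le2\sum_{t,t'<T}\frac{E[\Delta_{jt}\Delta_{jt'}]}{\hat M(\min(t,t'))}+\frac{2E[\Delta_{jT}^2]}{\hat M(T)} .$$

We have $1/\hat M(t)\le t/r$ for $t\le T$. Also $\min(t,t')=\sqrt{tt'}\,2^{-|\log_2(t/t')|/2}$, and the last factor has bounded row sums. By the Cauchy–Schwarz inequality, the double sum is at most $(C/r)\sum_{t<T}tE[\Delta_{jt}^2]$. Now (A.5), (A.6) and $e^{-L}\le1/r$ yield

$$\operatorname{var}(\hat\Gamma)\le C\Big\{\frac{LH}r+\frac1{r^2}+\frac1{T^2\hat M(T)}\Big\}\le C(H\hat\rho+\hat\rho^2).\qquad∎$$

**The size of $\hat\rho$.** Fix $\varepsilon\in(0,1/3)$. Since $\hat\rho\le1$, we may assume that $\varepsilon G>1$. Let $t_0$ be the first dyadic number with $t_0\ge\varepsilon G$ or $S(t_0)\ge G^2/9$. Then $2\le t_0<2\varepsilon G$. By (4), $tM(t)\ge G/3$ for every dyadic $t<t_0$.

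Some dyadic $T'<t_0$ satisfies $T'^2M(T')\ge c\varepsilon G^2/\log G$. If $t_0\ge\varepsilon G$, take $T'=t_0/2$. Otherwise, use $G^2/9\le S(t_0)\le4\sum_{t<t_0}t^2M(t)$, a sum with at most $\log_2G$ terms.

By Chebyshev's inequality, the probability that $\hat M(t)<M(t)/2$ for some dyadic $t<t_0$ is at most $\sum_{t<t_0}12t/G\le24\varepsilon$. Outside this event $r_{T'}\ge G/6$. Since $\log(2+T'+r)/r$ decreases in $r$, we get $\hat\rho\le\hat\rho(T')\le C_\varepsilon\log(1+G)/G$. This proves the first claim of part (a).

We also need two lower bounds. Since $r\le m$, $T^2\hat M(T)\le\sum_jK_j^2$ and $E\sum_jK_j^2\le2m\nu^2$,

$$\frac1m\le\hat\rho,\qquad\frac1{\nu\sqrt m}=O_p(\hat\rho).\tag{A.7}$$

**The error in $\hat\Gamma$.** First fix a nonrandom $\beta$ within $O(m^{-1/2})$ of $\beta^0$. We claim that

$$\hat\Gamma^\beta-\Gamma^\beta=O_p\big(\sqrt{H^\beta\hat\rho}+\hat\rho\big).$$

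This is trivial when $\hat\rho=1$, and it follows from Lemma A.2 when (5) is used.

For $T=1$, each of the three averages runs over a set of clusters that is, given its size, a simple random sample. Its summands are bounded, and the three population means combine to $\Gamma^\beta$. The third set has size $\hat M(1)$. The first two have size at least $cm$ with probability tending to one. Indeed, $\Pr(A_j\ge\mu_0/2)\ge\mu_0/2$, and on that event $N_{j,1}$ dominates a Binomial($n,\mu_0/(2n)$) variable, so $\Pr(N_{j,1}\ge2)\ge c$. The same holds for controls. The error is thus $O_p(\hat M(1)^{-1/2})$, and $\hat M(1)^{-1/2}\le\hat\rho$ when $T=1$. This proves the claim.

Next, $x^\beta_{ji}-x_{ji}=O(m^{-1/2})$ uniformly in $(j,i)$. Moreover, $\gamma_j$ equals $h_j^2$ minus $1/(n-1)$ times the within-cluster variance of $x_{ji}$. Therefore

$$H^\beta\le2H+O(1/m),\qquad \Gamma^\beta-\Gamma=O\big(\sqrt{H/m}+1/m+1/(\nu\sqrt m)\big).$$

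By (A.1), with probability arbitrarily close to one, $\hat\beta$ is one of a bounded number of nonrandom grid points within $O(m^{-1/2})$ of $\beta^0$. A union bound and (A.7) give

$$\hat\Gamma-\Gamma=O_p\big(\sqrt{H\hat\rho}+\hat\rho\big).\tag{A.8}$$

**The error in $\hat\sigma^2$.** For fixed $\beta$ as above, $\hat\sigma^2$ has mean $\sigma^2+(\beta_*-\mu)^2$. Given $A_j$, the variables $R_{ji}(W_{ji}-\beta_*)$ are independent, with mean $p(A_j-\beta_*)$ and second moment at most $p$. Their sum of products over $i\ne i'$ thus has conditional second moment at most

$$\nu^4(A_j-\beta_*)^4+4\nu^3(A_j-\beta_*)^2+2\nu^2 .$$

It follows that $\operatorname{var}(\hat\sigma^2)\le O(1/m)(\sigma^2+1/m+1/\nu^2)$. The same union bound and (A.7) give

$$\hat\sigma^2-\sigma^2=O_p(\sigma/\sqrt m+\hat\rho).\tag{A.9}$$

**Completion of part (a).** By (1),

$$|\hat V-v^*|\le|\hat V^{\rm robust}-v^{\rm robust}|+\nu\sigma^2|\hat\Gamma-\Gamma|+\nu|\hat\sigma^2-\sigma^2|\,|\hat\Gamma| .$$

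The first term is $O_p(\nu\hat\rho)$ by (A.1) and (A.7). The second is $O_p(\sqrt{v\nu\hat\rho}+\nu\hat\rho)$ by (A.8) and (3).

For the third, $|\Gamma|\le H+C/n$ and (A.8) give $\hat\Gamma=O_p(\sqrt H+1/\nu+\hat\rho)=O_p(1)$. By (A.9), the third term is $O_p(\nu\sigma\sqrt{H/m}+m^{-1/2}+\nu\hat\rho)$. This has the required order by (3) and (A.7).

**Part (b).** Suppose that no pair $(\omega,m_0)$ works. Then there is a sequence of designs and populations, with $m\to\infty$ and $\omega\to\infty$, along which coverage is below $1-\alpha$. Choose $\varepsilon>0$ with $z\sqrt{1-\varepsilon}>z_\alpha$. Part (a) gives $|\hat V-v^*|\le\varepsilon v+O_p(\nu\hat\rho)$. By (A.7), with probability tending to one,

$$\hat V_++\omega\nu\hat\rho\ge(1-\varepsilon)v+\frac{\omega\nu}{2m}.$$

Pass to a subsequence on which $mv/\nu$ is bounded or diverges. If it is bounded, (A.1) gives $\hat\tau-\tau=O_p(1/m)$. The half-length is at least $z\sqrt{\omega/2}/m$ with probability tending to one, so coverage tends to one. If it diverges, (A.2) gives limiting coverage at least $2\Phi(z\sqrt{1-\varepsilon})-1>1-\alpha$. Both cases are contradictions. The bound on the length follows from part (a) and $v^*\le v+4$. ∎

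**Proof of the Corollary.** By (3), $v/\nu$ is bounded away from zero, so $(v^*-v)/v=O(1/n)$. Since $G\ge\sqrt\kappa\to\infty$, we have $\hat\rho\to_p0$. Since $m\ge\kappa$, we have $mv/\nu\to\infty$. Apply Theorem 2(a) and (A.2). ∎

## A.4. Proof of Theorem 3

Take finitely many levels $k_l\in[1,\nu/16]$ and weights $w_l>0$ with $\sum_lk_lw_l\le B$. Let $F$ put mass $\mu_0w_l/(16m)$ at each of $8k_l/\nu$ and $1-8k_l/\nu$, adding masses where points coincide. These masses total at most $\mu_0/8$. The remaining mass can therefore be placed on $\{0,1\}$ so that the mean is $\mu$. We have $B_F\le\mu_0\sum_lk_lw_l\le B$.

At level $l$, each arm's count is binomial with mean at least $8k_l$. By Chebyshev's inequality, it falls below $k_l$ with probability at most $8/49$. Thus $M(k_l)\ge cw_l$.

Let $k$ be the largest level and $w$ its weight. If $t>k$, then either $M(t)\ge M(k)/2$ or $S(t)\ge k^2M(k)/2$. Hence

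$$G\ge c\min\Big\{k\sqrt w,\ kw,\ \min_{t\le k\text{ dyadic}}\ t\max_{l:k_l\ge t}w_l\Big\}.\tag{A.10}$$

For (a), let $k=B/(\log B)^2$, which lies in $[1,B]$, with weight $w=(\log B)^2/2$. Add each dyadic $t\le k$ as a level, with weight $B/(6t\log B)$. There are at most $3\log B$ dyadic levels, so $\sum_lk_lw_l\le B$. Every entry in (A.10) is at least $cB/\log B$.

For (b), let $g=B^{1/(J+2)}$, and take $k_l=g^l$ and $w_l=B/(Jg^l)$ for $l=1,\dots,J$. Then $k\sqrt w=g^{J+1}/\sqrt J$ and $kw=B/J$. For $g^{l-1}\le t\le g^l$, we have $tw_l\ge g^{J+1}/J$. Now apply (A.10). ∎

## A.5. Proof of the Proposition

We first recall the estimator (AAIW, Section 4.1). Split the sample at random into two parts of equal expected size. From the first part, compute the regression intercept $\hat\alpha^*$, the slope $\hat\tau^*$, and the cluster-level differences in means $\hat\tau_j^*$. If cluster $j$ has no variation in treatment in that part, set $\hat\tau_j^*=\hat\tau^*$. Let $N$ be the sample size, $\bar W$ the treated share, and $\bar Q$ the share of units in the second part. For units in the second part, put

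$$V_{ji}=(W_{ji}-\bar W)(Y_{ji}-\hat\alpha^*-\hat\tau^*W_{ji})-(\hat\tau_j^*-\hat\tau^*)\bar W(1-\bar W).$$

Then

$$\hat V^{\rm CCV}=\frac{\sum_j\{(\sum_iV_{ji})^2-(1-\bar Q)\sum_iV_{ji}^2\}}{N\bar W^2(1-\bar W)^2\bar Q^2}+(1-p)\sum_j\frac{N_{j,1}+N_{j,0}}N(\hat\tau_j-\hat\tau)^2,$$

where $\hat\tau_j$ is the full-sample analogue of $\hat\tau_j^*$. The $V_{ji}$ are bounded, so everything except the squared sums contributes $O_p(1)$.

In the example, $\mu=\pi_1/2$, $\sigma^2=\pi_1(1-\pi_1)/4$ and $H=1/\mu^2$. By (3), $v/\nu\to(1-\pi_1)/\pi_1$.

All control outcomes are zero, so $\hat\alpha^*=0$, and $V_{ji}=0$ in every cluster with $A_j=0$. Also $\hat\tau^*\to_p0$, $\bar W\to_p\mu$, $\bar Q\to_p1/2$ and $N/(m\nu)\to_p1$. Cluster sample sizes have second moments $O(\nu^2)$. Replacing $\hat\tau^*$ and $\bar W$ by their limits therefore changes $m^{-1}\sum_j(\sum_iV_{ji}/\nu)^2$ by $o_p(1)$.

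In a cluster with $A_j=1/2$, we have $\hat\tau_j^*=(-1)^j$ with probability tending to one. After the replacement, and uniformly in $j$,

$$\frac2\nu\sum_iV_{ji}-(-1)^j(1-\mu)\Big(\frac12-\mu\Big)\to0\qquad\text{in mean square}.$$

The share of such clusters tends to $\pi_1$. Therefore

$$\frac{\hat V^{\rm CCV}}\nu\to_p\pi_1\frac{(1/2-\mu)^2}{\mu^2}=\frac{(1-\pi_1)^2}{\pi_1}.$$

Averaging over a fixed number of splits does not change this limit. Dividing by the limit of $v/\nu$ gives $1-\pi_1$, and the coverage statement follows from (A.2). ∎
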